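# What Ties Cost in Error-Driven Constraint Demotion

Claude

*Autonomous unpublished manuscript*

This article determines how the interpretation of ties affects the number of data that Error-Driven Constraint Demotion (EDCD) needs. The $N$ constraints start out tied, and noise-free, fully specified data are drawn independently from a language generated by a total ranking. Time is counted in *passes* of as many data as there are (equiprobable) inputs. With permuting ties (Boersma 2009), the expected time is at most $N(N-1)/2+O(1)$ passes, and the leading term cannot be improved. But permuting is not the fastest way to break ties. On two-candidate tableaux, an EDCD learner who speaks as a mixture of total rankings needs at least $\lfloor (N-1)^2/4\rfloor$ passes in the worst case, whereas other tie rules need only $O(N\log N)$. With at most $K$ candidates per tableau, the best worst-case time of any tie rule is $\Theta(N(\min(K,N)+\log N))$. It is attained by a rule that produces only forms allowed by factorial typology.

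*Keywords:* learnability, Optimality Theory, convergence time, variation

## 1 The Goal of a Tie Rule

In Optimality Theory (Prince and Smolensky 1993/2004), an adult grammar is a total ranking of constraints. A child who learns by EDCD (Tesar 1995, Tesar and Smolensky 1998) passes through stratified hierarchies instead. She therefore needs a rule for producing outputs while constraints are tied, and since she learns only from her own errors, this rule decides what she learns from. Consider tableau (1), where all four constraints are tied and the adult form is $o_1$.

(1) *A tie with one dissenter*

| $i$ | $C_1$ | $C_2$ | $C_3$ | $C_4$ |
|---|---|---|---|---|
| ✓ $o_1$ | | | | * |
| $o_2$ | * | * | * | |

To demote $C_4$, the child has to produce $o_2$. With Tesar's (1995) *pooling ties* she adds up the marks and never does so; this is the failure that Boersma (2009) discovered. His repair, *Variationist EDCD*, uses Anttila's (1997) *permuting ties*: the child orders the stratum at random, and produces $o_2$ one time in four. With Tesar's (2000) *conflict ties* both candidates count as optimal, so that a random choice yields $o_2$ one time in two.

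Boersma favors permuting ties on two grounds: he argues that they select just the losers needed for fast learning, and he observes that they make child language continuous with adult typology. I ask whether these two virtues are compatible. What is the fastest way to break a tie, and how much learning time does continuity cost?

The setting throughout is (2).

(2) *The learning situation*

a. A language has $N$ constraints and $M$ inputs. Each input has at most $K$ candidates ($K$ may be infinite), with distinct violation profiles. The *winners* are the optima of some total ranking; all other candidates are *losers*. For a given loser, a constraint is a W if it prefers the winner, an L if it prefers the loser, and *even* otherwise.

b. The learner's hierarchy $h$ puts each constraint in one of the strata $0,1,2,\dots$, counted from the top. Initially all are in stratum 0.

c. Each datum is an input with its winner. Inputs are drawn independently, each with probability $1/M$.

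d. A *tie rule* selects the learner's output. Unless restricted, it may be any procedure, even one that uses randomness, the past, or the winner.

e. If the output is a loser, each L that is not yet below the highest W moves to the stratum immediately below that W.

A *refinement* of $h$ is a total ranking obtained by ordering each stratum. Variationist EDCD outputs the optimum of a uniformly random refinement, drawn afresh for each datum. The Minimal Gradual Learning Algorithm (GLA; Boersma 1998) does the same, but demotes only the L that comes first in that refinement, and only by one stratum.

A hierarchy is *correct* if all its refinements produce all the winners. The *convergence time* is the expected number of data until the hierarchy is correct, divided by $M$. It is thus measured in *passes* of $M$ data. (If the inputs have unequal probabilities of at least $p$, all upper bounds below hold with passes of $1/p$ data, by the same proofs.)

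The correct hierarchy that puts every constraint as high as possible is Tesar and Smolensky's (1993) *target stratified hierarchy*. I call the stratum that $C$ occupies in it the *depth* $d(C)$, and write $D$ for the sum of all depths. Finally, $H(x)=1+\frac12+\dots+\frac1x$, with $H(0)=0$.

## 2 A Tie Rule That Succeeds

It is known that the learner makes at most $N(N-1)/2$ informative errors (Tesar and Smolensky 2000). This leaves open how long she waits between them. Boersma's correctness proof waits for one particular refinement among as many as $N!$. Even for a single tableau like (1), the wait for an error can be $N$ passes, which suggests a cubic total. In fact, the error bound is also a time bound, up to an additive constant.

(3) THEOREM. For Variationist EDCD and the Minimal GLA, the following hold.

a. On every language the convergence time is at most $D+N\,H(N)$.

b. There is an absolute constant $c$ such that on every language the convergence time is at most $N(N-1)/2+c$.

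c. For all $N\ge2$ and $M\ge1$ there is a language, with one tableau of $N(N-1)/2+1$ candidates, on which the Minimal GLA takes at least $N(N-1)/2$ passes and Variationist EDCD at least $N(N-1)/2-2N$.

The proofs are in section 7. The constant they give for (3b) is large, so (3a) is the bound to use for small grammars. In Boersma's simulations, where $N,M\le20$, it guarantees convergence within 5,240 data on average for every possible language.

## 3 The Problem: A Language in Which Permuting Is Slow

The language of (3c) is slow for an innocent reason: one tableau contains many losers, and the learner handles one per datum. The next language has only two candidates per input. Its constraints are $A_1,\dots,A_n$ and $B_1,\dots,B_m$, where $n\ge1$, $m\ge2$, and $n+m=N$.

(4) *The convoy language*

a. For $2\le i\le n$, loser $a_i$ has L for $A_i$ and W for $A_{i-1}$.

b. For $1\le x\le m$, loser $b_x$ has L for $B_x$, and W for $A_n$ and for every other $B$.

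All remaining constraints are even. Each loser belongs to an input of its own. Any further inputs needed to reach $M$ have no losers. For actual violation counts, give each winner one mark per constraint, and give each loser no marks for an L, two for a W, and one elsewhere. The case $n=m=3$ is shown in (5).

(5) *A convoy of three constraints*

| | $A_1$ | $A_2$ | $A_3$ | $B_1$ | $B_2$ | $B_3$ |
|---|---|---|---|---|---|---|
| $a_2$ | W | L | | | | |
| $a_3$ | | W | L | | | |
| $b_1$ | | | W | L | W | W |
| $b_2$ | | | W | W | L | W |
| $b_3$ | | | W | W | W | L |

The target is $A_1\gg\dots\gg A_n\gg\{B_1,\dots,B_m\}$. The $B$s have to descend $n$ strata, and they have to travel together, because each is a W for the others. The following lemma yields all remaining lower bounds.

(6) LEMMA. Suppose that, whenever the highest stratum with a $B$ in it contains exactly $y$ $B$s, the next datum demotes one of these with probability at most $q_y/M$. Then the convergence time is at least
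$$n\sum_{y=1}^{m-1}\frac1{q_y}.$$

*Proof.* Let $\sigma_j$ be the first moment at which no $B$ is above stratum $j$. Convergence cannot precede $\sigma_n$.

At $\sigma_j$, at least $m-1$ of the $B$s are in stratum $j$ itself. This is clear for $j=0$. For $j>0$, consider the last $B$ to leave the strata above $j$. Until it left, it was a W above stratum $j$ for the losers of all the other $B$s, so none of those could move below $j$.

A datum demotes at most one $B$. Between $\sigma_j$ and $\sigma_{j+1}$, the number of $B$s in stratum $j$ therefore takes each value $y=m-1,\dots,1$, and it keeps the value $y$ for at least $1/q_y$ passes on average. Sum over $j=0,\dots,n-1$. ∎

Unless stated otherwise, I take $m=\lfloor N/2\rfloor+1$. Then $n=\lceil N/2\rceil-1$ and $n(m-1)=\lfloor(N-1)^2/4\rfloor$. With permuting ties, each of $y$ tied $B$s precedes the others with probability $1/y$. So we can take $q_y=1$, and the convergence time is quadratic.

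## 4 How Much Does the Tie Rule Matter?

For two-candidate tableaux, a whole family of rules can be compared at once. A *counting rule* finds the highest stratum that distinguishes the two candidates. If this stratum contains $u$ Ws and $v$ Ls, the rule selects the loser with probability $f(u,v)$. I require that $f(u,0)=0$, and that $f$ is nonincreasing in $u$ and nondecreasing in $v$.

What turns out to matter is the chance that a lone dissenter prevails against $u$ opponents. Define
$$\varphi(u)=f(u,1),\qquad G(x)=\sum_{u=1}^{x}\frac{1}{u\,\varphi(u)},$$
where $1/0=\infty$.

(7) THEOREM. Let $M\ge N\ge4$. The worst-case convergence time of a counting rule on languages with $K=2$ lies between
$$\tfrac12\bigl(\lceil N/2\rceil-1\bigr)\,G\bigl(\lfloor N/2\rfloor-1\bigr)\qquad\text{and}\qquad N\,G(N-1).$$

*Proof of the lower bound.* Let $B_x$ be one of the $y$ highest $B$s in the convoy language. If $A_n$ is above it, it cannot be demoted. Otherwise it is the lone L for $b_x$ in a stratum with at least $y-1$ Ws. So (6) applies with $q_y=y\,\varphi(y-1)$. Writing $u=y-1$ and using $u+1\le2u$ for $u\ge1$ gives at least $\frac n2G(m-2)$ passes. ∎

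The upper bound is proved in section 7.5. Consider now the rules
$$f(u,v)=\frac{v^\alpha}{u^\alpha+v^\alpha}\quad(u,v\ge1),\qquad f(0,v)=1.$$
They treat the two candidates symmetrically, so the learner can apply them without knowing the winner. Since $1/\varphi(u)=1+u^\alpha$, theorem (7) gives (8).

(8) *Worst-case convergence times on two-candidate tableaux*

| Exponent | Rule | Passes |
|---|---|---|
| $\alpha=0$ | conflict ties | $\Theta(N\log N)$ |
| $\alpha=1$ | permuting ties | $\Theta(N^2)$ |
| any fixed $\alpha>0$ | | $\Theta(N^{1+\alpha})$ |
| $\alpha\to\infty$ | majority vote | infinite for large $N$ |

When violation counts differ by at most one, majority vote is mark pooling, apart from the handling of exact draws. The three known interpretations of ties thus lie on one scale. Pooling fails because it always follows the majority, and permuting is slow because it follows the majority too often.

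## 5 The Cause of the Problem: Two Kinds of Continuity

One might hope to gain speed by drawing rankings from a cleverer distribution. To see why this cannot help much, we have to separate two properties that permuting ties combine.

(9) a. A tie rule is *form-continuous* if every output it can produce is optimal under some total ranking.

b. It is *grammar-continuous* if at every moment, given the past, there is a single probability distribution over total rankings that yields its output probabilities for all inputs.

Boersma's prediction that children's forms stay within factorial typology is (9a). Property (9b) says more: the child speaks as a mixture of possible adults. These adults need not be refinements of her hierarchy.

(10) THEOREM. Let $M\ge N\ge3$. With any grammar-continuous tie rule, EDCD takes at least $\lfloor(N-1)^2/4\rfloor$ passes on the convoy language.

*Proof.* A total ranking produces $b_x$ exactly if $B_x$ is its highest constraint among $A_n,B_1,\dots,B_m$. So it produces at most one of the forms $b_1,\dots,b_m$. Under any mixture of rankings, the probabilities of producing these forms, each for its own input, add up to at most 1. Apply (6) with $q_y=1$. ∎

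The learner has to make $m$ errors that exclude each other typologically, so a mixture of adults can make one of them more often only by making the others less often. With conflict ties she can give each a probability of one half. For $N=100$, conflict ties need at most 1,036 passes on any two-candidate language, by (7), while every grammar-continuous rule needs at least 2,450 on the convoy language.

## 6 The Solution

Conflict ties have drawbacks on larger tableaux: they are awkward to evaluate, and they can select harmonically bounded forms (Boersma 2009:sec. 10). Rule (11) avoids both.

(11) *Paired ties*

1. Choose any refinement $\pi$ of the current hierarchy, and compute its optimum $o$.
2. For a constraint $C$, let $\pi^C$ be $\pi$ with $C$ moved to the front of its own stratum. Going down $\pi$, find the first $C$ for which the optimum $o'$ of $\pi^C$ differs from $o$.
3. If there is such a $C$, toss a fair coin between $o$ and $o'$. Otherwise produce $o$.

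This takes at most $N+1$ ordinary evaluations and does not consult the winner. It is form-continuous, since every output is the optimum of a refinement. On two-candidate tableaux it coincides with conflict ties. In the worst case, no tie rule is faster by more than a constant factor.

(12) THEOREM. Let $K\ge2$ and $\kappa=\min(K,N)$.

a. With paired ties, the convergence time of EDCD is at most $N(3\kappa+4\ln N+5)$ on every language with at most $K$ candidates per input.

b. For $M\ge N\ge3$ there is such a language on which EDCD takes $\Omega(N(\kappa+\log N))$ passes with every tie rule.

*Proof of (12b).* In the convoy language, one of $y$ given $B$s can be demoted only if one of $y$ given inputs arrives. So (6) applies with $q_y=y$, and gives $nH(m-1)=\Omega(N\log N)$.

For $K\ge3$, take instead $m=\min(K-1,\lfloor N/2\rfloor+1)$ and $n=N-m$, and put all the losers $b_x$ into one tableau. The proof of (6) is unaffected. Now $q_y=1$, which gives $n(m-1)=\Omega(N\kappa)$. Use whichever language gives the larger bound. ∎

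## 7 The Proofs

### 7.1 Witnesses and Phases

The facts in this paragraph and in (13a) are essentially Tesar and Smolensky's. A hierarchy is correct exactly if, for every loser, each L lies strictly below some W. (If some L does not, a refinement that puts it first in its stratum prefers the loser to the winner.) This condition is preserved by taking pointwise minima of hierarchies, so there is a least correct hierarchy. This is $d$.

(13) LEMMA.

a. Throughout learning, $h\le d$. Hence $h$ is correct exactly if $h=d$.

b. Every constraint $C$ with $d(C)\ge1$ has a *witness*: a loser for which $C$ is an L and all constraints of depth at most $d(C)-2$ are even. Moreover, some constraint has depth $d(C)-1$.

*Proof.* (a) Assume that $h\le d$ before an error. Step (2e) moves an L, say $C$, to stratum $1+\min_{\mathrm W}h\le1+\min_{\mathrm W}d\le d(C)$. The Minimal GLA moves it no further.

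(b) For every loser with $C$ as an L, we have $\min_{\mathrm W}d\le d(C)-1$. Equality must hold for one of them, or raising $C$ by one stratum would leave $d$ correct. For that loser, all Ws have depth at least $d(C)-1$, and all Ls have greater depth than that. ∎

Fix one witness for each such constraint. Let $s_j$ be the number of constraints of depth $j$, and $R_j$ the number of greater depth, so that $D=\sum_jR_j$. Let
$$r_j=\#\{C:\ h(C)\le j<d(C)\}$$
be the number of constraints that still have to get below stratum $j$. It starts at $R_j$ and never increases.

The learner is in *phase* $k$ if $k$ is the least index with $r_k>0$. In that phase, the strata above $k$ are those of the target. Stratum $k$ holds the $s_k$ constraints of depth $k$, together with $r_k$ constraints of greater depth, which I call *transients*. No constraint enters stratum $k$ during phase $k$.

If the optimum of a refinement is a loser, the first constraint that is not even for it is an L. I call this the *deciding constraint*. Both Variationist EDCD and the Minimal GLA demote it. A constraint $C$ with $d(C)\ge1$ is *exposed* in a refinement if everything before it has depth at most $d(C)-2$.

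(14) LEMMA. In phase $k$, the following hold for every refinement.

a. Its optimum for any input agrees with the winner on all constraints above stratum $k$.

b. If $C$ is exposed, the optimum for the input of $C$'s witness is a loser, whose deciding constraint is $C$ or precedes $C$.

c. A transient that comes first in stratum $k$ is exposed, and it is the deciding constraint for the input of its witness.

*Proof.* (a) Otherwise the deciding constraint lies above stratum $k$. Since $d$ is correct, some W has smaller depth. The strata above $k$ are those of the target, so this W precedes the deciding constraint, which is impossible.

(b) The witness agrees with the winner before $C$ and is better on $C$. The optimum is at least as good as the witness.

(c) The transient has depth at least $k+1$, and its predecessors have depth at most $k-1$. Now combine (a) and (b). ∎

I will use the standard *drift principle* (see He and Yao 2001). Suppose that a nonnegative quantity starts at $V_0$ and, until a stopping time $T$, falls by at least $1/M$ per datum in conditional expectation. Then $\mathbb E\,T\le MV_0$, because $V_0\ge\sum_{\tau\ge0}\Pr(T>\tau)/M$.

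### 7.2 Proof of (3a)

Consider
$$V=\sum_j\bigl(r_j+w_j\,s_j\,H(r_j)\bigr),$$
for now with all weights $w_j=1$. Every demotion lowers $V$. In phase $k$, write $r=r_k$ and $s=s_k$. A transient comes first in stratum $k$ with probability $r/(r+s)$. Independently, the input of its witness arrives with probability $1/M$. By (14c) the transient is then demoted, and $V$ falls by at least $1+s/r$.

The expected fall is thus at least $1/M$. The convergence time is therefore at most the initial value of $V$, which is $D+\sum_js_jH(R_j)\le D+NH(N)$. ∎

### 7.3 Proof of (3b)

The preceding proof writes off every refinement in which a constraint of depth $k$ comes first in stratum $k$. But if the next target strata are singletons, such a refinement will nearly always expose a later constraint. If they are not, $D$ falls well short of $N(N-1)/2$. The weights $w_j$ turn this into a proof.

**The weights.** Fix a sufficiently large absolute constant $R^*$. Call $j$ *plain* if $R_j\ge R^*$ and $s_j=s_{j+1}=\dots=s_{j+t}=1$, where $t=\lfloor R_j^{1/3}\rfloor$. Let $z_j$ be the number of constraints with $h(C)\ge j+2$. For plain $j$ put
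$$w_j=\min\Bigl\{1,\ R_j^{-3/2}\exp\frac{z_j}{4H(R_j)}\Bigr\},$$
and for all other $j$ keep $w_j=1$.

Consider a single step of one constraint from stratum $i$ to stratum $i+1$. It lowers $r_i$ by one, which lowers $V$ by $1+w_is_i/r_i$. Its only other effect is to raise $z_{i-1}$ by one, if $i\ge1$. Since $e^x-1\le2x$ for $0\le x\le1$, this raises $V$ by at most $w_{i-1}/2$, and it does not raise $V$ at all if $r_{i-1}=0$. So every single step lowers $V$. Any update can be split into single steps, beginning with a step of the deciding constraint.

**The drift.** In phase $k$, write $r=r_k$, $R=R_k$, and $w=w_k$. If $w=1$, the calculation of section 7.2 applies unchanged. Otherwise $k$ is plain and
$$z_k<6H(R)\ln R\le R/2.$$
Strata $k$ and $k+1$ then hold $R+1-z_k>R/2$ constraints together. Let $\gamma$ be the probability that none of these is exposed.

If none is exposed, the first $t+1$ of them in the refinement must be the unique constraints of depths $k,k+1,\dots,k+t$, in that order, since the first constraint to deviate from this sequence would be exposed. There are two cases.

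- Stratum $k$ has at least $t-1$ members. Then its first $t-1$ positions are prescribed, so $\gamma\le1/(t-1)!$.
- Stratum $k$ has at most $t-2$ members. Then stratum $k+1$ has at least $R/2-t$ members, and its first three positions are prescribed, so $\gamma\le(R/2-t-2)^{-3}$.

For $R\ge R^*$, both cases give
$$\gamma\le\tfrac14R^{-5/2}\le\frac{w}{2(r+1)}.$$

With probability $r/(r+1)$, a transient comes first in stratum $k$, and the input of its witness would lower $V$ by at least $1+w/r$. With probability $1/(r+1)-\gamma$, no transient comes first but some constraint in the two strata is exposed. By (14a–b), the input of the first such constraint's witness would then cause a demotion from stratum $k$ or $k+1$, and would lower $V$ by at least $1-w/2$. So $M$ times the expected fall of $V$ is at least
$$\frac{r}{r+1}\Bigl(1+\frac wr\Bigr)+\Bigl(\frac1{r+1}-\gamma\Bigr)\Bigl(1-\frac w2\Bigr)\ \ge\ 1+\frac{w}{2(r+1)}-\gamma\ \ge\ 1.$$

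**The initial value.** By the drift principle, the convergence time is at most
$$D+\sum_{j\text{ plain}}R_j^{-3/2}H(R_j)+\sum_{j\text{ not plain}}s_jH(R_j).$$
The $R_j$ are distinct integers, so the first sum is bounded by an absolute constant. So is the part of the second sum with $s_j=1$ and $R_j<R^*$.

To bound the rest, put $Q_i=R_i+s_i$. Counting pairs of constraints gives $N(N-1)/2=\sum_i\bigl(\binom{s_i}2+s_iR_i\bigr)$, and hence (15).

(15) $\displaystyle\quad\frac{N(N-1)}2-D=\sum_i(s_i-1)\Bigl(R_i+\frac{s_i}2\Bigr)\ \ge\sum_{i:\ s_i\ge2}\frac{s_iQ_i}4$

Charge each remaining nonplain $j$ to the least $i\ge j$ with $s_i\ge2$. Such an $i$ exists, and $i-j\le R_j^{1/3}$, since $j$ would otherwise be plain. If $j<i$, then $R_j=Q_i+(i-j-1)\le Q_i+R_j/2$, so $R_j\le2Q_i$ and $i-j\le(2Q_i)^{1/3}$. The total charged to $i$ is therefore at most
$$s_iH(Q_i)+(2Q_i)^{1/3}H(2Q_i).$$
This is at most $s_iQ_i/4$ once $Q_i$ exceeds an absolute constant, and is then covered by (15). The other $i$ contribute a bounded total, because the $Q_i$ are distinct and $s_i\le Q_i$. ∎

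### 7.4 Proof of (3c)

Take constraints $C_0,\dots,C_{N-1}$, and let only one input have losers. Its winner has $N$ marks for every constraint. For each $0\le i<j\le N-1$ there is a loser $\ell(i,j)$, which has $N$ marks for each of $C_0,\dots,C_{i-1}$, has $i$ marks for $C_j$, and has $N+1$ marks for every other constraint.

The hierarchy $C_0\gg\dots\gg C_{N-1}$ is correct. If $C_i,\dots,C_{N-1}$ all have depth at least $i$, then $\ell(i,j)$ forces $d(C_j)\ge i+1$ for every $j>i$. By induction $d(C_j)=j$, so $D=N(N-1)/2$.

A datum causes an error with probability at most $1/M$, so the convergence time is at least the expected number of errors. The Minimal GLA makes exactly $D$ errors, which settles its case.

For Variationist EDCD, note first that no empty stratum ever lies above an occupied one. Otherwise, take the $C_j$ of least index below the empty stratum. It reached its present stratum through some $\ell(i,j)$, for which $C_i$ is a W, so $h(C_i)\ge h(C_j)-1$. Then $C_i$ also lies below the empty stratum, although $i<j$.

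Any refinement other than the target begins with $C_0,\dots,C_{i-1},C_j$ for some $0\le i<j$. Its optimum is $\ell(i,j)$, whose only L is $C_j$ and whose Ws are all the constraints after $C_j$. So $C_j$ descends one stratum, unless it is last in its stratum, in which case it descends two.

In phase $k$ with $r$ transients, a double descent requires the first $r$ members of stratum $k$ to be $C_k,\dots,C_{k+r-1}$, in that order. This has probability at most $1/(r+1)!$. By (14c), the input is presented at most $(r+1)/r$ times on average before the number of transients changes. The expected number of double descents per phase is therefore at most $\sum_{r\ge1}1/(r\cdot r!)<2$. Hence the expected number of errors is at least $D-2N$. ∎

### 7.5 Proof of the Upper Bound in (7)

Assume that $G(N-1)$ is finite. In phase $k$, with $r$ transients and $s=s_k$, let
$$F(r)=\sum_{x=1}^{r}\frac1{x\,\varphi(x+s-1)}.$$
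List the witnesses of the transients without repetition. Since $K=2$, they belong to different inputs. For each of them, the highest distinguishing stratum is $k$. Let the $i$th have $v_i$ Ls in that stratum, so that $\sum_iv_i\ge r$.

This witness has at most $r+s-v_i$ Ws in stratum $k$. When its input arrives, it is therefore selected with probability at least $\varphi(r+s-v_i)$. Its $v_i$ Ls then leave the stratum, and by (13a) all of them are transients. Since $\varphi$ is nonincreasing, $F$ falls by
$$\sum_{x=r-v_i+1}^{r}\frac1{x\,\varphi(x+s-1)}\ \ge\ \frac{v_i}{r\,\varphi(r+s-v_i)}.$$
The expected fall per datum is thus at least $\sum_iv_i/(rM)\ge1/M$, and the phase lasts at most $F(R_k)$ passes on average.

Substitute $u=x+s-1$. Then $u\le N-1$ and $1/x\le s/u$, so $F(R_k)\le s_kG(N-1)$. Summing over the phases gives $NG(N-1)$. ∎

### 7.6 Proof of (12a)

In phase $k$, call a loser *active* if all constraints above stratum $k$ are even for it and it has an L in stratum $k$. Call an input *open* if it has an active loser.

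I first show that for an open input, paired ties select an active loser with probability at least $1/2$. By (14a), the optimum of a refinement is either active or agrees with the winner on all of strata $0,\dots,k$. Among refinements that have the same order below stratum $k$, only one optimum of the second kind is possible, namely the best in that order among the candidates that agree with the winner through stratum $k$.

If the output $o$ of step 1 is active, the claim holds. Suppose that it is of the second kind. Let $C$ be a constraint in stratum $k$ that prefers an active loser. The optimum of $\pi^C$ has fewer marks for $C$ than the winner, so it differs from $o$. The search in step 2 therefore stops no later than stratum $k$, at a refinement that agrees with $\pi$ below that stratum. Its optimum $o'\ne o$ cannot be of the second kind, so it is active. This proves the claim.

Selecting an active loser removes all its Ls from stratum $k$, which makes it inactive. No loser becomes active during the phase. So a given input yields at most $\min(K,N)=\kappa$ such selections in the phase, and once it has ceased to be open it does not reopen.

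Fix an input, and let $\nu$ count these selections so far. Consider the quantity that equals $2^{-\nu}$ as long as the phase lasts and the input is open, and 0 afterward. With each datum its expectation is multiplied by at most $1-1/(4M)$. The probability that it is still positive after $\tau$ data is therefore at most $2^\kappa(1-1/(4M))^\tau$.

As long as the phase lasts, the witness of some transient is active. The witnesses belong to at most $N$ inputs. Hence the expected number of data in the phase is at most
$$\sum_{\tau\ge0}\min\Bigl\{1,\ N2^\kappa\Bigl(1-\frac1{4M}\Bigr)^{\tau}\Bigr\}\ \le\ \bigl\lceil4M\ln(N2^\kappa)\bigr\rceil+4M\ \le\ M(3\kappa+4\ln N+5).$$
There are fewer than $N$ phases. ∎

## 8 Implications for Earlier Work

Earlier guarantees for constraint demotion mostly count errors. Magri (2012) shows that the quadratic error bound is tight, and Magri (2016) extends the analysis to stochastic evaluation and noisy data. Error bounds cannot separate the rules in (8), since the same bound holds for all of them, including the one that fails. Eisner (2000) studies the computation needed for a given finite dataset, and Riggle (2009) determines the Vapnik-Chervonenkis dimension, which governs approximate learning. Convergence time in the present sense has been studied for parameter setting by Niyogi and Berwick (1996).

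The closest work is Boersma 2009 (sec. 8), which points out the importance of the time between errors and measures it by simulation. I know of no earlier tight bound on that time. The elementary observation behind (14c), that a random order gives each tied constraint an equal chance of deciding first, has a familiar counterpart in the fair-share property of random priority in social choice (see Bogomolnaia, Moulin, and Stong 2005).

Three of Boersma's conclusions can now be reassessed. First, the exponential tail that he observed in his histograms holds for every language. The bound (3a) applies from every reachable hierarchy, because $V$ never rises. By Markov's inequality, each further $\lceil2M(D+NH(N))\rceil$ data therefore at least halve the probability that the learner has not converged.

Second, the size of the set of selectable losers is not what determines speed. On two-candidate tableaux, the Online CD of Tesar and Smolensky (1993) always selects the loser. It is the counting rule with $\varphi=1$, and it needs at most $NH(N-1)$ passes. On the same tableaux, conflict ties and permuting ties can select exactly the same losers, yet their worst-case times differ by a factor of order $N/\log N$. (I make no claim about conflict ties on larger tableaux.)

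Third, the verdict that Variationist EDCD is the fastest correct version needs a qualification. In the worst case it is right, within a factor of $2+o(1)$, if the competitors must be grammar-continuous or if tableaux may be arbitrarily large; this follows from (3b), (10), and the proof of (12b). It is wrong by an unbounded factor if $K$ is small compared with $N$ and only form continuity is required. Also, by (3), its twofold advantage over the Minimal GLA on random languages does not carry over to the worst case.

## 9 Conclusion

For EDCD on noise-free, fully specified data, the two kinds of continuity between child and adult have very different prices. Keeping the child's forms within factorial typology costs at most a constant factor in worst-case time, since paired ties match every other rule to within such a factor. Requiring her output frequencies to be those of a mixture of adult grammars raises the worst-case time from $\Theta(N(\min(K,N)+\log N))$ to $\Theta(N^2)$ passes.

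The difference is observable in principle. Take a set of child forms, for different inputs, no two of which can occur in the same adult language. With permuting ties, their production rates never add up to more than 1. By lemma (6), an EDCD learner whose rates for the forms $b_x$ never add up to more than $\lambda$ needs at least $\lfloor(N-1)^2/4\rfloor/\lambda$ passes on the convoy language. A fast learner of that language must therefore, at some stage, produce typologically incompatible forms at rates that no mixture of adults could show. Whether children do so is an empirical question.
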